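# Asymptotic Theory of Bayes Factor in Stochastic Differential Equations: The Exact Rate for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing convergence theorems for the Bayes factor $I_T$ between stochastic differential equations (SDE's) observed on $[0,T]$ give conditions under which $T^{-1}\log I_T$ tends to $-\delta$, where $\delta$ is the least Kullback–Leibler rate in the model. In this article we determine the rate for every prior, including priors for which this limit is false.

We prove that $\log I_T=-\Psi_T+o(T)$ almost surely, where $\Psi_T$ is a deterministic Gaussian integral depending only on the prior and on the inner products between the drifts. The theorem covers ergodic diffusions of any dimension and time-dependent covariates. The drifts need a square-integrable envelope, but no smoothness, compactness, entropy or sieve condition. For a class of scalar diffusions we show that the error has the optimal order $\sqrt T$, uniformly over priors.

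For systems of SDE's we obtain joint almost sure limits in the number of individuals and in time, in both the iid and non-iid set-ups. For a random histogram prior we compute the rate explicitly. It can differ from $-\delta$, and it can oscillate.

## 1 Introduction

When a subject is monitored continuously and modeled by an SDE, the observed path determines the diffusion coefficient. Model selection then concerns the drift, including the covariates that enter it. The Bayes factor is the natural tool for this choice, and its exponential rate decides which model is eventually preferred.

Maitra and Bhattacharya (2015), henceforth MB, study the Bayes factor $I_T$ of a parametric drift model against the true SDE. Their main result (Theorem 6) states that
$$T^{-1}E\log I_T\to-\delta,\qquad T^{-2}\operatorname{Var}(\log I_T)=O(1),$$
and they read the second statement as inconsistency for a single SDE. For $n$ independent SDE's they derive almost sure limits by letting first $n\to\infty$ and then $T\to\infty$. They assume a compact parameter space, several conditions on the prior and the predictive density, and a condition that makes the squared ratio of drift to diffusion coefficient free of the state.

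Chatterjee, Maitra and Bhattacharya (2020) later obtained the almost sure limit $-\delta$ for general dependent data from the work of Shalizi (2009). Their result assumes uniform convergence of the log-likelihood on sieves whose complements have exponentially small prior mass. For iid data, related results use the entropy conditions of Kleijn and van der Vaart (2006), or the summability conditions of Walker (2004) and De Blasi and Walker (2013). The counterexamples of Barron, Schervish and Wasserman (1999) and Grünwald and Langford (2007) show that Kullback–Leibler divergence alone does not govern Bayesian learning. When the sufficient conditions fail, these theorems give no rate, and they do not say whether the rate is non-random.

In this article we settle both questions for SDE's whose candidate drifts have a square-integrable envelope. For every prior, $-\log I_T$ agrees almost surely, up to $o(T)$, with its expected value in a Gaussian white noise model. To our knowledge this is new. The limit $-\delta$ is a special case, and the inconsistency described by MB does not occur. The result depends on continuous time, and its analogue for iid regression is false (Remark 12).

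The proof draws on two known ideas. One is the use of Lindeberg's method for free energies (Chatterjee, 2005; Korada and Montanari, 2011); see also Zou and Reeves (2026) for Gaussian comparisons of Bayesian free energies. The other is completion of the variance of a martingale by Gaussian noise (Bolthausen, 1982; Belloni and Oliveira, 2018). We complete the variance separately at each point of the state space, using conditional occupation densities over short time intervals. This makes the error independent of the size of the model.

Dalalyan and Reiß (2006, 2007) proved local Le Cam equivalence of ergodic diffusions and Gaussian experiments under smoothness conditions. Our comparison concerns only the marginal likelihood, but it is global and needs no smoothness of the candidate drifts. Our argument for scalar diffusions is close to their local time coupling.

Section 2 formalizes the problem, and Section 3 contains the assumptions and lemmas. The main results for one SDE are in Section 4, with an illustration in Section 5. Section 6 treats systems, and Section 7 concludes. Proofs are collected in the supplement.

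## 2 Formalization of the model selection problem

### 2.1 The competing equations

Let $W$ be an $m$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The data follow
$$dX_t=b_0(t,X_t)\,dt+\sigma(t,X_t)\,dW_t ,$$
and all probabilities refer to this true model. The competing model has drifts $b_\theta$ and a prior $\pi$ on an arbitrary measurable space $\Theta$. Put $h_\theta(t)=\{\sigma^{-1}(b_\theta-b_0)\}(t,X_t)$.

### 2.2 Time-dependent covariates

We suppose that
$$h_\theta(t)=g(t)^\top f_\theta(Y_t).\tag{2.1}$$
Here $g$ is a $q\times m$ matrix process, $Y$ takes values in a Polish space $\mathcal Y$, and $f_\theta:\mathcal Y\to\mathbb R^q$.

For a scalar drift $\{\xi_0+\sum_l\xi_lg_l(z_l(t))\}b_\beta(x)$ and diffusion coefficient $\sigma(x)$, take $Y=X$ and $g(t)\propto(1,g_1(z_1(t)),\dots,g_p(z_p(t)))^\top$. For general dependence on the covariates $z$, take $Y=(X,z)$ and $g$ constant.

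### 2.3 Form of the Bayes factor

Girsanov's formula gives the likelihood ratio and the Bayes factor as
$$R_T(\theta)=\exp\Big(\int_0^Th_\theta\cdot dW-\frac12\int_0^T|h_\theta|^2dt\Big),\qquad I_T=\int R_T(\theta)\,\pi(d\theta).$$
We always use versions of stochastic integrals that are jointly measurable in $\theta$.

## 3 Requisite assumptions and lemmas

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm tr}$ for the trace norm, and $\preceq$ for the positive semidefinite order.

**(A1)** In (2.1), $g$ and $Y$ are progressively measurable, $|g|\le1$, and $f_\theta(y)$ is jointly measurable.

**(A2)** There are a probability $\mu$ on $\mathcal Y$ and a non-random $\mu$-integrable matrix function $\gamma\succeq0$ such that the following holds for each $s\in\{1,\frac12,\frac13,\dots\}$. For $k\ge0$ there is an $\mathcal F_{ks}\otimes\mathcal B(\mathcal Y)$-measurable $\Lambda_k\succeq0$ with
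$$E\Big[\int_{ks}^{(k+1)s}gg^\top 1_A(Y_t)\,dt\,\Big|\,\mathcal F_{ks}\Big]=\int_A\Lambda_k\,d\mu\quad\text{for all Borel }A.\tag{3.1}$$
Moreover, almost surely as $T\to\infty$ through the integers,
$$e_T(s):=\int\Big\|\frac1T\sum_{k<T/s}\Lambda_k-\gamma\Big\|_{\rm tr}d\mu\to0 .$$

**(A3)** For all $\theta$ we have $|f_\theta|\le F$, where $\int F^2\operatorname{tr}\gamma\,d\mu<\infty$. The process $H(t)=|g(t)|F(Y_t)$ has locally square-integrable paths, and almost surely
$$\lim_{B\to\infty}\limsup_{T\to\infty}\frac1T\int_0^TH^2\,1\{F(Y_t)>B\}\,dt=0 .$$

None of these assumptions involves the prior, and (A3) is automatic for bounded $F$. Note that $\int\operatorname{tr}\gamma\,d\mu\le1$ and $e_T(s)\le2$. For real $T\ge1$ we put $e_T=e_{\lfloor T\rfloor}$.

**Remark 1.** The set-up of MB is covered. Letting $T\to\infty$ at a fixed time and state in their (H4″) gives $b_{\beta_0}^2/\sigma^2=\kappa_0>0$ and $b_{\beta_0}b_{\beta_1}/\sigma^2=\bar\kappa$. Hence (2.1) holds with $\mathcal Y$ a single point and
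$$g(t)\propto\pm(1,g_1(z_1(t)),\dots,g_p(z_p(t)))^\top,\qquad f_\theta\propto\bar\kappa\kappa_0^{-1/2}\boldsymbol\xi_1-\kappa_0^{1/2}\boldsymbol\xi_0 ,$$
where the sign is that of $b_{\beta_0}/\sigma$. Their (H5″)(iv) gives (A2). The vector $f_\theta$ is continuous on a compact set, which gives (A3).

State-dependent drifts are covered by the next lemma. In particular, it applies to any ergodic diffusion on $\mathbb R^m$ with positive transition densities, started at any point.

**Lemma 2.** Let $\Xi$ be a time-homogeneous càdlàg $(\mathcal F_t)$-Markov process on a Polish space. Suppose it has an ergodic invariant law $\nu$ that dominates the law of $\Xi_1$. Let $g(t)=\mathsf g(\Xi_t)$ and $Y_t=\mathsf y(\Xi_t)$, with $|\mathsf g|\le1$. Suppose that, from every starting point and for every $t>0$, the law of $Y_t$ is dominated by $\mu$.

Then (A2) holds with $\int_A\gamma\,d\mu=\int\mathsf g\mathsf g^\top1_A(\mathsf y)\,d\nu$. An envelope $F$ satisfies (A3) if $\int F^2\operatorname{tr}\gamma\,d\mu<\infty$ and $\int_0^1H^2dt<\infty$ almost surely.

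We now define the deterministic quantities. Let
$$Q(\theta,\theta')=\int f_\theta^\top\gamma f_{\theta'}\,d\mu,\qquad K(\theta)=\tfrac12Q(\theta,\theta),\qquad \delta=\operatorname*{ess\,inf}_\pi K,\qquad\bar K=\sup_\theta K(\theta).$$
Thus $K$ is the Kullback–Leibler rate. Let $\mathcal W$ be an isonormal Gaussian process on $L^2(\mu;\mathbb R^q)$, independent of $\mathcal F_\infty$ and realized measurably through an orthonormal expansion. The field $G(\theta)=\mathcal W(\gamma^{1/2}f_\theta)$ has covariance $Q$. Put $d(\theta,\theta')^2=E\{G(\theta)-G(\theta')\}^2$ and
$$\boxed{\ \Psi_T=-E\log\int\exp\{\sqrt T\,G(\theta)-TK(\theta)\}\,\pi(d\theta).\ }$$

We use Gaussian concentration (Ledoux, 2001) in the following form. If $G'$ is a measurable centered Gaussian field with variances at most $v$, $\rho$ is a finite non-zero measure, and $L=\log\int e^{G'}d\rho$, then
$$Ee^{\lambda(L-EL)}\le e^{\lambda^2v/2}\qquad(\lambda\in\mathbb R).\tag{3.2}$$

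**Lemma 3.** (i) Under (A1) and (A3), for each $u\ge0$ there is $\Delta_u\ge0$ with $P(\Delta_u>x)\le2e^{-x}$ such that
$$|\log I_t-\log I_u|\le\int_u^tH^2+\Delta_u\quad\text{for all }t\ge u.$$

The next two statements need only $\bar K<\infty$.

(ii) For $u\le t$ we have $0\le\Psi_t-\Psi_u\le\bar K(t-u)$.

(iii) Let $\pi(A)>0$ and $0<\alpha\le1$. Let $(A_j)$ be a countable measurable partition of $\Theta$ into sets of $d$-diameter at most $\epsilon$. Then
$$T(\delta-\epsilon^2-2\alpha\bar K)-\frac1{2\alpha}\log\sum_j\pi(A_j)^\alpha\ \le\ \Psi_T\ \le\ T\sup_AK-\log\pi(A).$$

The next lemma says that over a short time interval only covariances matter, however large the model is.

**Lemma 4.** Let $N,V$ be measurable random fields on $\Theta$ with $0\le V\le\tau^2\le1$. Suppose that $Ee^{cN(\theta)-c^2V(\theta)/2}=1$ for all $c\in\mathbb R$ and all $\theta$. For a probability $\rho$, put $Z=\int e^{N-V/2}d\rho$ and $\bar N=\int N\,d\rho$. There is a universal $C_0$ such that, for $|\lambda|\le1$,
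$$\Big|\log EZ^\lambda-\frac{\lambda(\lambda-1)}2E\bar N^2\Big|\le C_0|\lambda|\tau^3 .$$

Finally, fix $T$. A *pair* $u=(h,v)$ consists of a progressive process $h$ on $[0,T]$ and an $\mathcal F_T$-measurable element $v$ of $L^2(\mu;\mathbb R^q)$. Put
$$|u|^2=\int_0^T|h|^2dt+\int|v|^2d\mu,\qquad\mathcal E(u)=\exp\Big(\int_0^Th\cdot dW+\mathcal W(v)-\frac{|u|^2}2\Big).$$
For a measurable family of pairs with $\sup_\theta|u_\theta|<\infty$ almost surely, put $L(u)=-\log\int\mathcal E(u_\theta)\,\pi(d\theta)$.

**Lemma 5.** Let $u,u'$ be two such families, and let $0<a\le\frac12$. Outside an event of probability at most $2e^{-T}$,
$$\sup_\theta|u_\theta-u'_\theta|^2\le a^2T\quad\Longrightarrow\quad|L(u)-L(u')|\le a\{2|L(u')|+3T\}.$$
If both families are non-random and the premise holds, then $|EL(u)-EL(u')|\le a\{2EL(u')+T\}$.

## 4 Convergence of Bayes factor with respect to time for an individual SDE

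### 4.1 Main result

**Theorem 6.** Assume (A1)–(A3). For every prior $\pi$,
$$\frac1T\big(\log I_T+\Psi_T\big)\to0\quad\text{almost surely as }T\to\infty.\tag{4.1}$$

Suppose further that $F\le B$. For each $\eta>0$ there are $s$ and $C$, depending only on $(\eta,B)$, and a random variable $\Delta\ge0$ with $E\Delta^2\le C$, such that
$$|\log I_T+\Psi_T|\le\eta T+CTe_T(s)+\Delta\quad\text{for all }T\ge1.\tag{4.2}$$
In this case $\sup_\pi E(\log I_T+\Psi_T)^2=o(T^2)$, and in particular $T^{-2}\operatorname{Var}(\log I_T)\to0$.

Applying (4.1) twice compares two models, neither of which need be true.

**Corollary 7.** Let two models satisfy (A1)–(A3), with arbitrary priors. Then, almost surely,
$$\log(I_{1,T}/I_{2,T})=\Psi_{2,T}-\Psi_{1,T}+o(T).$$

Combining (4.1) with Lemma 3(iii) recovers the classical rate, under a summability condition of the type used by Walker (2004) and De Blasi and Walker (2013).

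**Corollary 8.** Assume (A1)–(A3). Suppose that for all $\epsilon,\alpha\in(0,1)$ some partition into sets of diameter at most $\epsilon$ has $\sum_j\pi(A_j)^\alpha<\infty$. Then $\Psi_T/T\to\delta$, and $T^{-1}\log I_T\to-\delta$ almost surely.

In the set-up of MB the partitions can be taken finite. Their limit therefore holds almost surely and in $L^2$ for a single SDE, without their (H6″)–(H9″). The log-likelihood field is Gaussian there, because the sign in Remark 1 can be absorbed into $W$. So (3.2) also gives $\operatorname{Var}(\log I_T)\le B^2T$.

**Remark 9.** Unbounded regression coefficients can be added. Let $\phi_1,\dots,\phi_r$ be functions dominated by $F$, with non-singular Gram matrix $\Sigma=(\int\phi_l^\top\gamma\phi_{l'}d\mu)$. Replace $f_\theta$ by $f_\theta+\sum_lc_l(\theta)\phi_l$, where $c(\theta)\in\mathbb R^r$ is any measurable function. Almost surely, for all large $M$, the set $\{|c|>M\}$ contributes a vanishing fraction of $I_T$ (Section S-6). Theorem 6 applies to the remaining part.

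### 4.2 The optimal error for scalar diffusions

Let $dX_t=b_0(X_t)dt+dW_t$ on $\mathbb R$, with $X_0$ fixed. Suppose that $b_0$ is locally Lipschitz and that $\operatorname{sgn}(x)b_0(x)\le-c<0$ for large $|x|$. Let $\mu$ be the invariant law, and take $Y=X$ and $g=\gamma=1$. The following result does not need an envelope.

**Theorem 10.** Suppose that all $f_\theta$ vanish outside a compact interval $\mathcal J$ and satisfy $\int f_\theta^2d\mu\le D^2$. For each $r\ge1$ there is $C_r$, depending only on $(r,b_0,X_0,\mathcal J,D)$, such that for every prior
$$\big(E|\log I_T+\Psi_T|^r\big)^{1/r}\le C_r\sqrt T\qquad(T\ge1).$$
In particular, $E\log I_T=-\Psi_T+O(\sqrt T)$ and $\operatorname{Var}(\log I_T)=O(T)$. The order $\sqrt T$ in the display cannot be improved, even for a point prior.

## 5 Illustration with a random histogram prior

Let the truth be $dX_t=-X_tdt+dW_t$ with $X_0=0$, so that $\mu=N(0,\frac12)$. The competing drift is $-x+f(x)$. To draw $f$, choose $k\ge1$ with probability $p_k$ and divide the line into $k$ intervals of equal $\mu$-mass. Then give $f$ independent, equally likely values $\pm1$ on these intervals.

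Every member of this model has $K=\frac12$, so $\delta=\frac12$. With $\zeta$ standard normal and $a>0$, put
$$\psi(v)=E\log\cosh(\sqrt v\,\zeta),\qquad\varphi(a)=\sup_{v>0}\frac{\psi(v)-a}v\ \ge\ \frac{(E|\zeta|)^2}{4(a+\log2)} .$$
The inequality follows from $\log\cosh x\ge|x|-\log2$.

**Proposition 11.** The following hold almost surely.

(a) If $k-1$ is Poisson, then $T^{-1}\log I_T\to-\frac12$.

(b) If $p_k\propto e^{-ak}$, then $T^{-1}\log I_T\to-\frac12+\varphi(a)$.

(c) If $p_k\propto e^{-ak}$ on $\{1!,2!,\dots\}$ and $p_k=0$ elsewhere, then $T^{-1}\log I_T$ has lower limit $-\frac12$ and upper limit $-\frac12+\varphi(a)$.

For $p_k=2^{-k}$, the limit in (b) exceeds $-0.386$. The single drift $-x+0.9$ has $K=0.405$, so it is closer to the truth than every histogram drift. Yet the Bayes factor rejects it exponentially fast in favour of the histogram model. Under the Poisson prior the decision is reversed.

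No theorem with limit $-\delta$ can cover (b) or (c). Part (c) also shows why Theorem 6 has to use a function $\Psi_T$ instead of a constant rate.

**Remark 12.** Neither (A2) nor (A3) can simply be dropped.

(i) Keep the prior $p_k=2^{-k}$. Let $Y$ be constant on consecutive time intervals of length $100$, with iid values of law $\mu$ independent of $W$. This is an iid regression, in which $T^{-1}\int_0^Th_\theta h_{\theta'}dt$ converges to the same $Q(\theta,\theta')$ as before. However, $\log R_T+T/2$ is at most the sum of the absolute increments of $W$ over these intervals. Hence
$$\limsup T^{-1}\log I_T\le0.1E|\zeta|-0.5<-0.42,$$
and (4.1) fails.

(ii) Take $Y=X$ and give mass $2^{-k}$ to $f_k=\mu([k,k+1])^{-1/2}1_{[k,k+1]}$. Lemma 3(iii) gives $\Psi_T/T\to\frac12$. But $R_T(k)=1$ whenever $k>\max_{t\le T}X_t$, and this maximum is $o(T)$. So $I_T\ge e^{-o(T)}$.

## 6 Convergence of Bayes factor with respect to number of individuals and time

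Consider individuals $i=1,2,\dots$ with independent filtrations. Each satisfies (A1) and (A2), and $|f_{i,\theta}|\le B$ for a common $B$. Their random effects are independent with priors $\pi_i$, so the Bayes factor of the system is $\tilde I_{n,T}=\prod_{i\le n}I_{i,T}$.

### 6.1 The iid set-up

**Theorem 13.** If the individuals are independent copies with a common, arbitrary prior, then almost surely
$$\sup_{n\ge1}\Big|\frac1{nT}\log\tilde I_{n,T}+\frac{\Psi_T}T\Big|\to0\quad\text{as }T\to\infty .$$

Thus $n$ may stay fixed or grow at any speed.

### 6.2 The non-iid set-up

**Theorem 14.** Suppose that, for each $s$, $n^{-1}\sum_{i\le n}e_{i,T}(s)\to0$ almost surely as $\min(n,T)\to\infty$. Then, for arbitrary priors and in the same sense,
$$\frac1{nT}\Big(\log\tilde I_{n,T}+\sum_{i\le n}\Psi_{i,T}\Big)\to0 .$$

Suppose also that $\pi_i=\pi$ and $n^{-1}\sum_{i\le n}\delta_i\to\delta^\infty$. If for each $\epsilon>0$ one finite partition has cells of $d_i$-diameter at most $\epsilon$ for all $i$, then $(nT)^{-1}\log\tilde I_{n,T}\to-\delta^\infty$.

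The partition condition holds in the set-up of MB, by uniform continuity of the vector in Remark 1.

**Remark 15.** Some uniformity over individuals is necessary. Take true drift zero, $\sigma=1$, and the single alternative drift $2-z_i(t)$, where $z_i(t)=\min\{1,(t-i)_+\}$. Then $\delta_i=\frac12$ for all $i$, while $(nT)^{-1}\log\tilde I_{n,T}\to-2$ as $n\to\infty$ for each fixed $T$. These covariates satisfy (H5″) of MB, so their Theorem 12 also needs a condition of this kind.

## 7 Summary and discussion

Under (A1)–(A3), the exponential rate of the Bayes factor is non-random for every prior, and it depends on the dynamics only through the kernel $Q$. The usual capacity conditions are needed only to identify this rate with the least Kullback–Leibler rate.

There are three limitations. The Gaussian integral $\Psi_T$ need not have a closed form. The optimal error is established only in the setting of Theorem 10, while the general error is $o(T)$. Families without an envelope are treated only in Remark 9 and Theorem 10, so the sieve theorems remain relevant for other unbounded models.

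# Supplementary Material

## S-1 Proof of Lemma 2

By the Markov property and the measurable Radon–Nikodym theorem, (3.1) holds with $\Lambda_k=\Lambda(\Xi_{ks})$. Here $\Lambda$ is a bounded measurable map into the separable space of $\mu$-integrable matrix functions.

Deleting the time interval $[0,1]$ does not affect the limits, and the law of $(\Xi_{1+t})$ is dominated by the stationary law. We may therefore assume stationarity.

Averages of an integrable stationary sequence in a separable Banach space converge almost surely in norm (Mourier's theorem; see Krengel, 1985). So $T^{-1}\sum_{k<T/s}\Lambda_k$ converges in $L^1(\mu)$.

The integral of this average over $A$ differs from $T^{-1}\int_0^Tgg^\top1_A(Y_t)dt$ by an average of bounded martingale differences, which tends to zero almost surely. Birkhoff's theorem, applied on a countable generating algebra, identifies the limit as $\gamma$. Birkhoff's theorem and dominated convergence also give (A3). ∎

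## S-2 Proof of Lemma 3

(i) Localize so that $\int_0^tH^2$ is bounded. The stochastic Fubini theorem gives $dI_t=I_t\bar h_t\cdot dW_t$, where $\bar h_t=I_t^{-1}\int R_th_\theta(t)\,d\pi$ satisfies $|\bar h|\le H$.

With $M_t=\int_u^t\bar h\cdot dW$, we have $\log I_t-\log I_u=M_t-\frac12\langle M\rangle_t$. Take $\Delta_u=\sup_{t\ge u}(|M_t|-\frac12\langle M\rangle_t)$. The tail bound is the maximal inequality for the supermartingales $\exp(\pm M-\frac12\langle M\rangle)$.

(ii) In law, $\sqrt tG=\sqrt uG+\sqrt{t-u}\,G'$ with $G'$ an independent copy. Thus
$$\Psi_t-\Psi_u=-E\log\int e^{\sqrt{t-u}\,G'-(t-u)K}d\rho$$
for a random probability $\rho$ independent of $G'$. Jensen's inequality in $G'$ gives the lower bound, and Jensen's inequality in $\rho$ gives the upper bound.

(iii) For the upper bound, restrict the integral to $A$ and use Jensen's inequality. For the lower bound, note that $\Psi_T\ge T\delta-E\log\int e^{\sqrt TG}d\pi$. Choose $\theta_j\in A_j$. By the Cauchy–Schwarz inequality,
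$$\Big(\int e^{\sqrt TG}d\pi\Big)^2\le S_1S_2,$$
where
$$S_1=\sum_j\pi(A_j)e^{2\sqrt TG(\theta_j)},\qquad S_2=\sum_j\int_{A_j}e^{2\sqrt T\{G-G(\theta_j)\}}d\pi .$$
We have $E\log S_2\le\log ES_2\le2T\epsilon^2$. Subadditivity of $x\mapsto x^\alpha$ gives
$$E\log S_1\le\alpha^{-1}\log ES_1^\alpha\le\alpha^{-1}\log\sum_j\pi(A_j)^\alpha+4\alpha\bar KT .\qquad∎$$

## S-3 Proof of Lemma 4

The hypotheses give $Ee^{cN}\le e^{c^2\tau^2/2}$. Hence $EN=0$ and, for each $p\ge1$,
$$\|N\|_p\le C_p\tau,\qquad\|e^{N-V/2}-1-N\|_p\le C_p\tau^2 .$$
By Minkowski's inequality, $\|\bar N\|_p\le C_p\tau$ and $\|Z-1-\bar N\|_p\le C_p\tau^2$. Therefore $\|Z-1\|_6=O(\tau)$ and $E(Z-1)^2=E\bar N^2+O(\tau^3)$. Also $EZ=1$, and Jensen's inequality bounds $EZ^{-8}$ by a universal constant.

For $z>0$ and $|\lambda|\le1$, Taylor's theorem gives
$$\Big|z^\lambda-1-\lambda(z-1)-\frac{\lambda(\lambda-1)}2(z-1)^2\Big|\le|\lambda|\,|z-1|^3(1+z^{-4}).$$
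Taking expectations and using the Cauchy–Schwarz inequality,
$$EZ^\lambda=1+\frac{\lambda(\lambda-1)}2E\bar N^2+O(|\lambda|\tau^3).$$
Since $-\frac12\le E\log Z\le0$, we have $EZ^\lambda\ge e^{-1/2}$. Taking logarithms therefore adds an error of order $(EZ^\lambda-1)^2=O(\lambda^2\tau^4)$. ∎

## S-4 Proof of Lemma 5

Put $u''=u'+(u-u')/a$. Expanding the squares gives
$$\mathcal E(u_\theta)=\mathcal E(u'_\theta)^{1-a}\,\mathcal E(u''_\theta)^a\exp\Big(\frac{1-a}{2a}|u_\theta-u'_\theta|^2\Big).$$
Under the premise, Hölder's inequality yields
$$L(u)\ge(1-a)L(u')+aL(u'')-aT/2.\tag{S.1}$$

Conditioning on $\mathcal F_T$ and using the supermartingale property gives $E\mathcal E(u''_\theta)\le1$. Hence $P\{L(u'')<-T\}\le e^{-T}$. Outside this event, $L(u)\ge(1-a)L(u')-\frac32aT$. The same holds with $u$ and $u'$ exchanged, and the two inequalities imply the first claim.

For the second claim, take expectations in (S.1) and in its exchanged version, and use $EL(u'')\ge0$. ∎

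## S-5 Proof of Theorem 6

Replace $\mu$ by $\frac12(1+\operatorname{tr}\gamma)\mu$ and rescale the densities accordingly. This changes neither $Q$ nor $e_T$. We may thus assume that $\operatorname{tr}\gamma\le2$ and $\mu(\mathcal Y)\le1$. By a monotone class argument, (3.1) extends to bounded $\mathcal F_{ks}\otimes\mathcal B(\mathcal Y)$-measurable integrands.

In Steps 1–4, assume $F\le B$ with $B\ge1$. In Steps 1–3, $T$ is an integer. Given $\eta$, choose $\epsilon\in(0,1)$ so that $a=B\sqrt{12\epsilon}$ satisfies $a\le\frac12$ and $10aB^2\le\eta/2$. Then choose $s$ with $B^2s\le1$ and $2C_0B^3\sqrt s\le\epsilon/2$. Put $J=T/s$.

**Step 1: an interpolation.** Define
$$D_0=T(\gamma+\epsilon\,\mathrm{Id}),\qquad\chi_k(y)=1\Big\{\sum_{j\le k}\Lambda_j(y)\preceq D_0(y)\Big\},\qquad D_{k+1}=D_k-\chi_k\Lambda_k .$$
The indicators $\chi_k(y)$ are non-increasing in $k$, so $D_k\succeq0$. Both $\chi_k$ and $D_{k+1}$ are $\mathcal F_{ks}$-measurable.

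For $ks\le t<(k+1)s$, put $\tilde h_\theta(t)=\chi_k(Y_t)h_\theta(t)$. Define
$$u^k_\theta=\big(\tilde h_\theta1_{[0,ks)},\,D_k^{1/2}f_\theta\big),\qquad L_k=L(u^k),\qquad0\le k\le J .$$
The family $u^0$ is non-random and $|u^0_\theta|^2\le2B^2T$. By Jensen's inequality, $0\le EL_0\le B^2T$.

**Step 2: exchanging one block.** Fix $k<J$ and let $\mathcal G=\mathcal F_{ks}\vee\sigma(\mathcal W)$. Define a positive random variable $S$ and a random probability $\rho$, both $\mathcal G$-measurable, by
$$S\,\rho(d\theta)=\mathcal E\big(\tilde h_\theta1_{[0,ks)},\,D_{k+1}^{1/2}f_\theta\big)\,\pi(d\theta).$$
With $\mathcal W'$ a further independent copy of $\mathcal W$, put
$$N=\int_{ks}^{(k+1)s}\tilde h_\theta\cdot dW,\qquad V=\int_{ks}^{(k+1)s}|\tilde h_\theta|^2dt,$$
$$N'=\mathcal W'\big(\chi_k\Lambda_k^{1/2}f_\theta\big),\qquad V'=\int\chi_kf_\theta^\top\Lambda_kf_\theta\,d\mu .$$
Let $Z=\int e^{N-V/2}d\rho$ and $Z'=\int e^{N'-V'/2}d\rho$.

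Then $e^{-L_{k+1}}=SZ$. Also, $e^{-L_k}$ has the law of $SZ'$. Indeed, given $\mathcal F_{ks}$, the Gaussian fields $\mathcal W(D_k^{1/2}f_\theta)$ and $\mathcal W(D_{k+1}^{1/2}f_\theta)+N'(\theta)$ have the same covariance.

Given $\mathcal G$, both $(N,V)$ and $(N',V')$ satisfy the hypotheses of Lemma 4 with $\tau^2=B^2s$. Put $\bar f=\int f_\theta\,d\rho$. The stochastic Fubini theorem, the Itô isometry and (3.1) give
$$E[\bar N^2\mid\mathcal G]=\int\chi_k\bar f^\top\Lambda_k\bar f\,d\mu=E[(\bar N')^2\mid\mathcal G].$$
Here we used the independence of $\mathcal W$ and $\mathcal F_\infty$. Lemma 4 now gives, for $|\lambda|\le1$,
$$E[Z^\lambda\mid\mathcal G]\le e^{2C_0|\lambda|B^3s^{3/2}}E[(Z')^\lambda\mid\mathcal G].$$

Multiply by $S^\lambda$, take expectations, and iterate over the $J$ blocks. Applying (3.2) to $L_0$, we obtain
$$Ee^{-\lambda(L_J-EL_0)}\le\exp\big(|\lambda|\epsilon T/2+\lambda^2B^2T\big).$$
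Markov's inequality with $\lambda=\pm\epsilon/(4B^2)$ yields
$$P(|L_J-EL_0|>\epsilon T)\le2e^{-\epsilon^2T/(16B^2)}.\tag{S.2}$$

**Step 3: the two ends of the interpolation.** Put
$$U_k=\int_{ks}^{(k+1)s}\{1-\chi_k(Y_t)\}|g|^2dt,\qquad\bar U_k=E[U_k\mid\mathcal F_{ks}]=\int(1-\chi_k)\operatorname{tr}\Lambda_k\,d\mu .$$
Let $U$ and $\bar U$ be their sums over $k<J$. Since $0\le U_k\le1$ and $e^x\le1+2x$ on $[0,1]$, we have $Ee^{U-2\bar U}\le1$. Thus
$$P(U>2\bar U+\epsilon T)\le e^{-\epsilon T}.\tag{S.3}$$

Suppose that $e_T(s)\le\epsilon^2$. Put $\gamma_T=T^{-1}\sum_{k<J}\Lambda_k$ and $\mathcal S=\{y:\|\gamma_T-\gamma\|_{\rm tr}>\epsilon\}$, so that $\mu(\mathcal S)\le\epsilon$.

Off $\mathcal S$, we have $\chi_k=1$ for all $k<J$ and $D_J\preceq2\epsilon T\,\mathrm{Id}$. On $\mathcal S$, we have $D_J\preceq3T\,\mathrm{Id}$. It follows that
$$\bar U\le T\int_{\mathcal S}\operatorname{tr}\gamma_T\,d\mu\le3\epsilon T,\qquad\int f_\theta^\top D_Jf_\theta\,d\mu\le5\epsilon B^2T .$$
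Outside the event in (S.3), therefore,
$$\sup_\theta|(h_\theta,0)-u^J_\theta|^2\le B^2U+5\epsilon B^2T\le a^2T .$$
Outside the event in (S.2), $|L_J|\le2B^2T$. Apart from a further event of probability at most $2e^{-T}$, Lemma 5 then gives
$$|\log I_T+L_J|\le a(4B^2+3)T .$$

At the other end, $|u^0_\theta-(0,(T\gamma)^{1/2}f_\theta)|^2\le\epsilon B^2T$, because $\sqrt{x+\epsilon}-\sqrt x\le\sqrt\epsilon$ for each eigenvalue $x$ of $\gamma$. The second part of Lemma 5 gives $|EL_0-\Psi_T|\le a(B^2+1)T$.

Adding the three errors, we find an event $\Omega_T$ with $P(\Omega_T)\le5e^{-cT}$, where $c=c(\eta,B)>0$, such that
$$|\log I_T+\Psi_T|\le\eta T/2\quad\text{on }\Omega_T^c\cap\{e_T(s)\le\epsilon^2\}.\tag{S.4}$$

**Step 4: all times.** Lemma 3 always gives $|\log I_T+\Psi_T|\le2B^2T+\Delta_0$. It also shows that, on $[j,j+1]$, the quantity $\log I_T+\Psi_T$ differs from its value at $j$ by at most $2B^2+\Delta_j$.

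Use these bounds together with (S.4) and $1\{e_T>\epsilon^2\}\le\epsilon^{-2}e_T$. This proves (4.2) for any $C\ge2B^2\epsilon^{-2}$, with
$$\Delta=\Delta_0+2B^2+\sum_{j\ge1}\big\{2B^2j\,1_{\Omega_j}+(\Delta_j-\eta j/2)_+\big\}.$$
The exponential tails bound $\|\Delta\|_2$ in terms of $(\eta,B)$ alone. We may replace $\Delta$ by the smallest non-negative variable satisfying (4.2), which is $\mathcal F_\infty$-measurable.

Now $e_T(s)\to0$ almost surely and boundedly, $e_T(s)$ does not involve $\pi$, and $\eta$ is arbitrary. All the assertions for bounded $F$ follow.

**Step 5: a general envelope.** Let $I^B_T$ and $\Psi^B_T$ correspond to the functions $f_\theta1\{F\le B\}$, and put $K^*=\frac12\int F^2\operatorname{tr}\gamma\,d\mu$. Then $0\le\Psi^B_T\le K^*T$, and we have shown that $\log I^B_T+\Psi^B_T=o(T)$ almost surely.

Fix a rational $a\in(0,\frac12]$. By (A3), almost surely every sufficiently large integer $B$ satisfies
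$$\int_{F>B}F^2\operatorname{tr}\gamma\,d\mu\le a^2\qquad\text{and}\qquad\int_0^TH^21\{F(Y_t)>B\}dt\le a^2T\ \text{ for large }T.$$
Apply Lemma 5 and the Borel–Cantelli lemma to each of the countably many pairs $(a,B)$. For such $B$ and all large integers $T$,
$$|\log I_T-\log I^B_T|\le a(2|\log I^B_T|+3T),\qquad|\Psi_T-\Psi^B_T|\le a(2K^*+1)T .$$
Hence $\limsup T^{-1}|\log I_T+\Psi_T|\le4a(K^*+1)$ along the integers. Let $a\to0$.

Finally, (A3) implies $\int_j^{j+1}H^2=o(j)$, and the Borel–Cantelli lemma gives $\Delta_j=o(j)$. Lemma 3 then extends the limit to real $T$. ∎

## S-6 Proof of Remark 9

The log-likelihood ratio of $\sum_lc_l\phi_l$ is $c^\top M_T-\frac12c^\top V_Tc$, for a vector local martingale $M$ with bracket $V$. Applying Theorem 6 to finitely many point priors shows that $M_T/T\to0$ and $V_T/T\to\Sigma$ almost surely.

Since $|x+y|^2\ge\frac12|x|^2-|y|^2$, the log-likelihood ratio in the enlarged model is at most
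$$\log R_T(\theta)+\int_0^TH^2+c^\top M_T-\tfrac14c^\top V_Tc .$$
By (A3) and Lemma 3(i), the set $\{|c|>M\}$ eventually contributes at most $\exp\{T(C-c_1M^2)\}$. Here $c_1>0$, and $C$ is finite and free of $M\ge1$.

Lemma 3(i), applied on any set $\{|c|\le M_0\}$ of positive prior mass, bounds the whole integral below by $e^{-O(T)}$. The claim follows on taking $M$ large. ∎

## S-7 Proof of Theorem 10

Let $p$ and $\Pi$ be the density and distribution function of $\mu$. Let $\ell_t(x)$ be the jointly continuous local time of $X$ divided by $p(x)$, so that $\int_0^t\phi(X_u)du=\int\phi\,\ell_t\,d\mu$. Put
$$A_T=T^{-1/2}\sup_{x\in\mathcal J}|\ell_T(x)-T| .$$

**Step 1: moments of $A_T$.** We use the martingale representation of local time, as in Kutoyants (2004). Put
$$v_x(y)=\frac{2\{1(y>x)-\Pi(y)\}}{p(y)} .$$
Since $p'=2b_0p$, the drift condition makes $v_x(y)$ bounded on $\mathcal J\times\mathbb R$. The Itô–Tanaka formula gives
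$$\ell_T(x)-T=\int_{X_0}^{X_T}v_x(y)\,dy-M(x),\qquad M(x)=\int_0^Tv_x(X_t)\,dW_t.\tag{S.5}$$

Because $yb_0(y)$ is bounded above, Itô's formula and induction on even $r$ give $\|X_T\|_r\le C\sqrt T$. The Burkholder–Davis–Gundy inequality gives $\|M(x)\|_r\le C\sqrt T$. Hence $\|\ell_T(x)\|_r\le CT$, uniformly on $\mathcal J$.

For $x<x'$ in $\mathcal J$ and even $r\ge4$, it follows that
$$E|M(x)-M(x')|^r\le CE\Big(\int_x^{x'}\ell_T(y)dy\Big)^{r/2}\le CT^{r/2}|x-x'|^{r/2}.$$
Kolmogorov's continuity criterion gives $\|\sup_{\mathcal J}|M|\|_r\le C\sqrt T$. Thus $\sup_{T\ge1}EA_T^r<\infty$ for every $r$.

**Step 2: exact Gaussian completion.** Fix $w\ge1$. Put $S=T+w\sqrt T$ and $\tau=T\wedge\inf\{t:\sup_{\mathcal J}\ell_t\ge S\}$. Consider the pairs
$$u_\theta=\big(h_\theta1_{[0,\tau]},\,(S-\ell_\tau)_+^{1/2}f_\theta\big).$$
For any linear combination $f$ of the $f_\theta$, the corresponding pair has the non-random squared norm $|u|^2=S\int f^2d\mu$. Novikov's criterion gives $E\mathcal E(u)=1$.

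These Laplace transforms show that $\log\mathcal E(u_\theta)+SK(\theta)$ is a centered Gaussian field with covariance $SQ$. So $EL(u)=\Psi_S$. Since $S\le2wT$, inequality (3.2) and Lemma 3(ii) give
$$P\{|L(u)-\Psi_S|>2Dw\sqrt T\}\le2e^{-w},\qquad0\le\Psi_S-\Psi_T\le D^2w\sqrt T/2 .$$

On $\{A_T<w\}$ we have $\tau=T$ and
$$Z:=e^{-L(u)}/I_T=\int e^{G'-V'/2}d\rho .$$
Here $\rho$ is the posterior. Given $\mathcal F_T$, the field $G'$ is centered Gaussian with variances $V'\le v:=2D^2w\sqrt T$.

On this event $E[Z\mid\mathcal F_T]=1$, and Jensen's inequality gives $E[Z^{-1}\mid\mathcal F_T]\le e^v$. So $|\log Z|\le v+w$, except with conditional probability at most $2e^{-w}$. Altogether,
$$P\big\{|\log I_T+\Psi_T|>(3D^2+2D+1)w\sqrt T\big\}\le P(A_T\ge w)+4e^{-w}.$$
Integrating this tail bound and using Step 1 proves the inequality.

**Step 3: optimality.** Take a point prior at $f$ with $\int f^2d\mu>0$, and put $\bar v=\int f(x)^2v_x\,\mu(dx)$. By (S.5) and tightness of $X_T$,
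$$\log I_T+\Psi_T=\int_0^T(f+\bar v/2)(X_t)\,dW_t+O_P(1).$$
The integrand does not vanish outside $\mathcal J$. By the ergodic theorem and the martingale central limit theorem, the right side divided by $\sqrt T$ has a non-degenerate normal limit. ∎

## S-8 Proof of Proposition 11

Lemma 2 and Theorem 6 apply with $F=1$. In case (a), $\sum_k2^k(2^{-k}p_k)^\alpha<\infty$ for every $\alpha>0$, so Corollary 8 gives the limit.

In cases (b) and (c), we have
$$T/2-\Psi_T=E\log\sum_kp_kZ_k,\qquad Z_k=\prod_{l\le k}\cosh\big(\sqrt{T/k}\,\zeta_{kl}\big),$$
where $\zeta_{k1},\dots,\zeta_{kk}$ are independent standard normals for each $k$. Put
$$m_T=\sup_k\{\log p_k+k\psi(T/k)\}\ \ge\ \log p_1 .$$
Keeping a single term of the sum gives $T/2-\Psi_T\ge m_T$.

For the reverse bound, $EZ_k=e^{T/2}$, so the terms with $k>T/a$ have total expectation $O(1)$. By (3.2),
$$E\max_{k\le T/a}|\log Z_k-E\log Z_k|=O(\sqrt{T\log T}).$$
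Using $\log(x+y)\le\log(1+x)+\log(1+y)$ for the two ranges of $k$, we obtain
$$T/2-\Psi_T=m_T+O(\sqrt{T\log T}).$$

When $p_k>0$, the $k$-th term of $m_T$ equals $T\{\psi(v)-a\}/v$ at $v=T/k$, plus a fixed constant. Hence $\limsup m_T/T\le\varphi(a)$. In case (b), taking $k=\lceil T/v\rceil$ shows that $m_T/T\to\varphi(a)$.

In case (c), the times $T=v\,j!$ give the upper limit $\varphi(a)$. For the lower limit take $T=j!\sqrt j$. The terms with $k\le j!$ are at most $\sqrt{kT}=o(T)$, because $\psi(v)\le\sqrt v$. The terms with $k\ge(j+1)!$ are eventually negative, because $\psi(v)\le v/2$. So $\liminf m_T/T=0$. ∎

## S-9 Proofs of Theorems 13 and 14

Averaging (4.2) over the individuals gives
$$\frac1{nT}\Big|\log\tilde I_{n,T}+\sum_{i\le n}\Psi_{i,T}\Big|\le\eta+\frac Cn\sum_{i\le n}e_{i,T}(s)+\frac1T\sup_{n'}\frac1{n'}\sum_{i\le n'}\Delta^{(i)} .$$
The $\Delta^{(i)}$ are independent with bounded second moments. By Kolmogorov's strong law, the supremum is finite almost surely. This proves the first assertion of Theorem 14.

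For Theorem 13 it remains to show that $\sup_nn^{-1}\sum_{i\le n}e_{i,T}(s)\to0$. Put $e^*_{i,T}=\sup_{t\ge T}e_{i,t}(s)$, which is at most $2$ and decreases to zero almost surely. Given $\epsilon>0$, choose $T_0$ with $Ee^*_{1,T_0}<\epsilon$. By the strong law there is a finite random $n_0$ such that the averages are below $\epsilon$ for all $n\ge n_0$ and $T\ge T_0$. The finitely many averages with $n<n_0$ tend to zero.

For the last assertion of Theorem 14, take a common partition into $J$ cells of diameter at most $\epsilon$. Let $\pi_*$ be the least positive cell mass. Each $K_i$ varies by at most $B\epsilon$ on a cell, and some cell of positive mass meets $\{K_i\le\delta_i+\epsilon\}$. Lemma 3(iii) gives, for all $i$,
$$-\epsilon^2-\alpha B^2-\frac{\log J}{2\alpha T}\ \le\ \frac{\Psi_{i,T}}T-\delta_i\ \le\ (B+1)\epsilon-\frac{\log\pi_*}T .$$
Since $\epsilon$ and $\alpha$ are arbitrary, $\Psi_{i,T}/T-\delta_i\to0$ uniformly in $i$. The assertion follows. ∎
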